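# The minimax cost of not knowing whether distributed data have non-random storage or site effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pilot-based composite quantile regression is designed to be $\sqrt N$-consistent however an i.i.d. sample of size $N$ is divided among $K$ workers. One-shot estimators have a different protection: they allow each worker to have its own error distribution. We determine how accurately a regression slope can be estimated when one of these two models holds but it is not known which. We assume fixed dimension, bounded slopes, bounded covariates whose projections have bounded densities, and errors of bounded scale, with no moment condition. The minimax expected error is then of order $\min\{1,KN^{-1/(2K)}\}$, simultaneously in $N$ and $K$. Thus the rate is $N^{-1/4}$ with two workers, and uniform consistency is lost at about $\log N/(2\log\log N)$ workers. For normal errors the factor $K$ becomes $\sqrt K$. The lower bounds allow unlimited communication and a known storage rule. The upper bounds use one round of communication and no pilot sample.

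**Keywords** Composite quantile regression · Distributed system · Double robustness · Minimax rate · Simpson's paradox

## 1 Introduction

### 1.1 Background

Large data sets are often stored by place or period, so different workers hold visibly different data. There are two ordinary explanations. The records may come from one population and have been routed according to their values. Alternatively, the workers may represent sites that affect the response.

These explanations call for opposite analyses. In the first case the data should be pooled, because routing that depends on the response can bias every local fit. In the second case comparisons should be made within workers, because site effects can bias the pooled fit. This is the regression form of Simpson's paradox (Simpson 1951; Pearl 2014).

### 1.2 Related works

Composite quantile regression (CQR) was introduced by Zou and Yuan (2008) for linear models whose errors are independent of the covariates. Jin et al. (2025) proposed a distributed version that combines a random pilot sample with a one-step update, following the quantile regression method of Pan et al. (2022). Their theory places no condition on the assignment of records to workers. It does require errors and covariates to be independent in the pooled sample.

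One-shot CQR (Jiang et al. 2018) combines local slopes. Each local fit has its own intercepts, so the workers need not share an error distribution. Site-specific nuisance parameters are treated explicitly by Zhao et al. (2016), Duan et al. (2022) and, for CQR, Wu and Shi (2026). These methods require the model to hold within sites. The classical test of a pooled fit against a within-group fit (Hausman 1978) likewise assumes that the latter is valid under both hypotheses.

The closest work on telling such explanations apart is in causal discovery. Janzing et al. (2011) and Sgouritsa et al. (2013) observed that dependence produced by a $K$-valued variable has rank at most $K$. Sgouritsa et al. also showed that an additive-noise effect of a continuous covariate has infinite rank. They note that weak effects make the rank hard to determine, but give no rate.

Rates whose exponent depends on $K$, together with a gap between pointwise and uniform rates, are known for finite parametric mixtures (Heinrich and Kahn 2018; Wu and Yang 2020). Our lower bounds use moment matching as in that literature. In particular, the quadrature and Hermite calculations in the normal case follow the approach of Wu and Yang (2020). Our estimator is of the minimum-distance-from-independence type (Manski 1983; Brown and Wegkamp 2002).

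### 1.3 Motivations and contributions

Jin et al. (2025) motivate their method by storage according to location or time. These are also the settings in which site effects are plausible. It is therefore natural to ask whether some estimator keeps their guarantee under arbitrary storage and remains $\sqrt N$-consistent when the workers instead have different error laws.

We show that no estimator does this uniformly, and we find the best possible rate. To our knowledge, no rate for this problem was previously known. Under the boundedness, density and scale conditions (A1)–(A3) of Sect. 3.2, the contributions are as follows.

1. **A lower bound for all estimators.** The worst-case error is at least of order $\min\{1,KN^{-1/(2K)}\}$, even with access to all records. For fixed $K$, the difficult examples have storage probabilities that tend to $1/K$.
2. **A matching one-round estimator.** Each worker sends $O(K\log^pN)$ sample moments, where $p$ is the fixed dimension. The bounds match up to constants that depend on neither $N$ nor $K$. We also obtain the exact rate when all errors are normal, and when the pooled error is Cauchy or $t(3)$.
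3. **The cost of protecting an efficient pooled estimator.** For fixed $K\ge2$, a $\sqrt N$-consistent pooled estimator can be protected against site effects without changing its limit law in the pooled model. The worst-case rate then loses an arbitrarily slowly diverging factor. Such a factor is unavoidable for estimators that are uniformly $\sqrt N$-consistent in the pooled model.

Section 2 defines the models and states the lower bound. Section 3 presents the estimator and the minimax rates, and Sect. 4 concludes. The proofs are in the Appendix.

## 2 Problem statement

### 2.1 Two models for non-randomly distributed data

Let $(X_i,Y_i,W_i)$, $i=1,\dots,N$, be independent copies of $(X,Y,W)$. Here $X\in\mathbb R^p$, $Y\in\mathbb R$, and $W\in\{1,\dots,K\}$ is the worker that holds the record. The *storage rule* is
$$s_k(x,y)=\Pr(W=k\mid X=x,Y=y).$$
Write $Y=X^{\mathrm T}\beta+\varepsilon$, with any intercept absorbed in $\varepsilon$. We consider two models.

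- **Pooled model.** The error $\varepsilon$ is independent of $X$. The storage rule is arbitrary.
- **Site model.** The error $\varepsilon$ is independent of $X$ given $W$. The laws of both $X$ and $\varepsilon$ may vary with $W$.

The pooled model is the setting of Jin et al. (2025). If its storage rule depends on $x$ alone, as in the population version of their sorted Strategy 2, then the site model holds as well. The conflict between the models arises when storage may depend on the response, which their theory permits.

The problem is to estimate $\beta$ knowing only that at least one model holds. Throughout, $\|\cdot\|$ is the Euclidean norm and $e_1$ is the first coordinate vector.

### 2.2 A lower bound for all estimators

For $\lambda\ge1$ and $\gamma\in\{0,1\}$, call a positive smooth density $f$ *$(\lambda,\gamma)$-regular* if
$$|f^{(j)}(y)|\le\lambda^j(j!)^\gamma f(y)\qquad\text{for all }j\ge1\text{ and }y\in\mathbb R. \tag{1}$$
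Lemma 1 shows that the Cauchy and $t(3)$ densities are $(32,1)$-regular. It also constructs a symmetric $(\lambda,0)$-regular density with finite variance.

**Theorem 1** *Let $N,K\ge1$, let $G$ be a law for $X$, and let $Z$ be the first coordinate of $X$. In each case below there exist a law $P$ in the pooled model with slope $\delta e_1$ and a law $Q$ in the site model with slope $0$. They have the same covariate law $G$ and the same storage rule, and every estimator $\tilde\beta$ based on all $N$ records satisfies*
$$\max\{E_P\|\tilde\beta-\delta e_1\|,\ E_Q\|\tilde\beta\|\}\ge\delta/4. \tag{2}$$

*(a) Suppose that $|Z|\le1$ and $f$ is $(\lambda,\gamma)$-regular. One may take*
$$\delta=\frac{1}{900\lambda}\min\{1,K^{1-\gamma}N^{-1/(2K)}\}.$$
*The error density under $P$ is $f$. With $\theta=\sqrt{\lambda\delta}$, the error densities $f_k$ under $Q$ and the storage rule satisfy*
$$|f_k/f-1|\le2\theta,\qquad |Ks_k-1|\le8\theta. \tag{3}$$

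*(b) Suppose that $\nu=(E|Z|^{2K})^{1/(2K)}\in(0,\infty)$ and $f$ is $(\lambda,\gamma)$-regular. One may take $\delta=N^{-1/(2K)}/(3600\lambda\nu)$. The error density under $P$ is $f$, and (3) holds with $\theta=1/30$.*

*(c) Suppose that $|Z|\le1$. One may take*
$$\delta=\frac{1}{25e^4}\min\{1,\sqrt K\,N^{-1/(2K)}\}.$$
*The error under $P$ is centered normal with variance between $1$ and $1.01$. Under $Q$, each worker's error is normal with variance one and a worker-specific mean.*

**Remark 1** Since $P$ and $Q$ share the covariate law and the storage rule, revealing both does not help. In (a), $\theta\to0$ as $N\to\infty$ with $K$ fixed, so very mild departures from random storage are enough. Part (b) covers the Gaussian design with Cauchy or $t(3)$ errors simulated by Jin et al. (2025). Part (c) shows that ordinary fixed effects in a normal linear model already produce the exponent $1/(2K)$.

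## 3 Minimum-discrepancy regression

### 3.1 The one-round estimator

For each candidate slope we measure how far the residuals are from satisfying each model. We then minimize the smaller of the two discrepancies.

Fix $T\in[1,K]$, with default $T=1$, and put
$$t_j=\frac{jT}{2K}\quad(0\le j\le K),\qquad d=\Big\lceil\tfrac12\log_2N\Big\rceil .$$
For multi-indices $\alpha\in\mathbb N_0^p$ with $|\alpha|\le d$, define
$$\hat m_{kj}(\alpha)=\frac1N\sum_{i:W_i=k}X_i^\alpha e^{\mathrm it_jY_i}, \tag{4}$$
and set $\hat m_{kj}(\alpha)=0$ for $|\alpha|>d$. For $b\in\mathbb R^p$ and $z\in\mathbb C$, the finite sum
$$\hat R_{kj}(\alpha;b,z)=\sum_{\alpha'}\frac{(-\mathrm it_jb)^{\alpha'}}{\alpha'!}\,\hat m_{kj}(\alpha+\alpha')-z\,\hat m_{k0}(\alpha)$$
estimates $E[1\{W=k\}X^\alpha(e^{\mathrm it_j(Y-X^{\mathrm T}b)}-z)]$. The pooled and site discrepancies are
$$\hat D_1(b)=\max_j\ \min_{4^{-K}\le|z|\le1}\ \max_\alpha\,2^{-|\alpha|}\Big|\sum_k\hat R_{kj}(\alpha;b,z)\Big|,$$
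$$\hat D_2(b)=\max_j\ \sum_k\ \min_{|z|\le1}\ \max_\alpha\,2^{-|\alpha|}\big|\hat R_{kj}(\alpha;b,z)\big|.$$
Both are continuous in $b$. The estimator is a measurable minimizer
$$\hat\beta\in\arg\min_{\|b\|\le1}\ \min\{\hat D_1(b),\hat D_2(b)\}. \tag{5}$$

**Algorithm 1** One-round minimum-discrepancy regression

- **Step 1: Local moments.** Given $N$, $K$ and $T$, each worker computes the $(K+1)\binom{p+d}{p}$ numbers in (4) and sends them to the master.
- **Step 2: Minimization.** The master forms $\hat D_1$ and $\hat D_2$ and returns (5).

### 3.2 Theoretical results

We use the following conditions.

(A1) $\|\beta\|\le1$, and $\|X\|\le1$ almost surely.

(A2) For every unit vector $u$, the variable $u^{\mathrm T}X$ has a density bounded by $L$.

(A3) The characteristic function $\varphi$ of each error law satisfies $|\varphi(t)|\ge1/4$ for $|t|\le1$. This refers to the law of $\varepsilon$ in the pooled model, and to its laws given $W=k$ in the site model.

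Let $\mathcal M_1$ and $\mathcal M_2$ be the sets of laws satisfying (A1)–(A3) in the pooled and site models, respectively. Let $\mathcal M_1(T)$ be the subset of $\mathcal M_1$ on which $|\varphi(t)|\ge4^{-K}$ for $|t|\le T/2$. Thus $\mathcal M_1(1)=\mathcal M_1$. We take $L$ large enough that these sets are nonempty. Lemma 4 shows that the slope is uniquely defined on $\mathcal M_1\cup\mathcal M_2$.

**Remark 2** Condition (A2) concerns only the pooled covariates. Worker sizes and local designs are unrestricted. Condition (A3) fixes the error scale and requires neither moments nor a density. It allows arbitrarily large site intercepts, and all four error laws simulated by Jin et al. (2025) satisfy it.

**Theorem 2** *There is a constant $C$, depending only on $p$ and $L$, such that for all $N,K\ge1$ and $T\in[1,K]$,*
$$\sup_{P\in\mathcal M_1(T)\cup\mathcal M_2}E_P\|\hat\beta-\beta\|\le C\,\frac KT\,N^{-1/(2K)}. \tag{6}$$
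*Moreover, for fixed $K$, $T$ and $P$ in this class, $E_P\|\hat\beta-\beta\|=O(N^{-1/2})$.*

The slow rate is therefore a limit on uniform accuracy, as it is for finite mixtures. Theorems 1 and 2 together give our main result. Write
$$\mathcal R(\mathcal M)=\inf_{\tilde\beta}\sup_{P\in\mathcal M}E_P\|\tilde\beta-\beta\|,$$
where the infimum is over all estimators with access to all records.

**Corollary 1** *The following hold for all $N,K\ge1$, with constants depending only on $p$ and $L$.*

*(i) $\mathcal R(\mathcal M_1\cup\mathcal M_2)\asymp\min\{1,KN^{-1/(2K)}\}$.*

*(ii) On the subclass in which all error laws are normal, $\mathcal R\asymp\min\{1,\sqrt K\,N^{-1/(2K)}\}$.*

*(iii) If the error in $\mathcal M_1$ is restricted to be standard Cauchy or $t(3)$, and $\mathcal M_2$ is unchanged, then $\mathcal R\asymp N^{-1/(2K)}$.*

*In case (i), uniformly consistent estimation is possible if and only if $(\log N)/(2K)-\log K\to\infty$. In particular, for $K=\lfloor a\log N/(2\log\log N)\rfloor$ with fixed $a>0$, it is possible exactly when $a\le1$.*

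**Remark 3** For fixed $K$, the rate $N^{-1/(2K)}$ is also exact for a fixed nondegenerate Gaussian design, under $\|\beta\|\le1$ and (A3). The lower bound is Theorem 1(b). For the upper bound, choose $B\ge1$ with $\Pr(\|X\|\le B)\ge1/2$, discard the records with $\|X\|>B$, and divide $X$ and $Y$ by $B$. Both models and the slope are preserved, and (A1)–(A3) now hold for a suitable $L$. At least $N/4$ records remain with probability at least $1-e^{-N/8}$. Apply Theorem 2 conditionally on their number.

Finally, suppose that we want to keep an estimator $\tilde\beta$ that is efficient in the pooled model. We take $\tilde\beta$ to lie in the unit ball, projecting it if necessary. For $T=1$ and a sequence $1\le a_N\to\infty$, define
$$\check\beta=\begin{cases}\tilde\beta,&\text{if }\hat D_1(\tilde\beta)\le a_N/\sqrt N,\\ \hat\beta,&\text{otherwise.}\end{cases}$$

**Theorem 3** *Fix $K\ge2$.*

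*(a) For a constant $C$ depending only on $p$ and $L$,*
$$\sup_{P\in\mathcal M_1\cup\mathcal M_2}E_P\|\check\beta-\beta\|\le CKa_N^{1/K}N^{-1/(2K)}.$$
*If $\sqrt N(\tilde\beta-\beta)$ is bounded in probability uniformly on a subset of $\mathcal M_1$, then $\Pr(\check\beta=\tilde\beta)\to1$ uniformly on that subset.*

*(b) If an estimator $\bar\beta$ satisfies $\sup_{P\in\mathcal M_1}\Pr_P(\|\bar\beta-\beta\|>N^{-1/(2K)})\to0$, then*
$$N^{1/(2K)}\sup_{Q\in\mathcal M_2}E_Q\|\bar\beta-\beta\|\to\infty .$$

Part (a) applies to the global CQR estimator and to any distributed estimator asymptotically equivalent to it. At laws in $\mathcal M_1$ with $\|\beta\|<1$ where their usual normal limit holds, the safeguard preserves that limit. The moments (4) can accompany any existing message, so no extra round is needed.

## 4 Conclusion

For fixed $K$, either model alone permits uniform estimation at rate $N^{-1/2}$ under (A1)–(A3). Not knowing which one holds changes the minimax rate to $\min\{1,KN^{-1/(2K)}\}$. The pooled independence assumption behind pilot CQR therefore cannot be weakened to "pooled or within-worker independence" while keeping a uniform root-$N$ guarantee. A larger pilot sample or more communication does not help.

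The results are theoretical. The constants have not been optimized, and the minimization in (5) is not convex. We have not treated growing dimension, or data that have site effects and are then relocated according to the response.

## Appendix

### A.1 Four lemmas

**Lemma 1** *The standard Cauchy and $t(3)$ densities are $(32,1)$-regular. For some absolute constant $\lambda$, there is a symmetric $(\lambda,0)$-regular density with finite variance. All three have $|\varphi(t)|\ge1/3$ on $[-1,1]$.*

*Proof.* The first two densities are proportional to $(y^2+1)^{-1}$ and $(y^2+3)^{-2}$. Factoring the denominators gives $|f(y+z)|\le16f(y)$ for real $y$ and complex $|z|\le1/2$. Cauchy's estimate yields $|f^{(j)}|\le16\cdot2^jj!\,f$, which proves (1). Their characteristic functions are $e^{-|t|}$ and $(1+\sqrt3|t|)e^{-\sqrt3|t|}$, and both exceed $1/3$ on $[-1,1]$.

For the third density, take a nonzero smooth even real function supported in $[-1/2,1/2]$. Let $\kappa$ be the square of its Fourier transform, normalized to be a density. Then $\kappa(y)=\int v(t)e^{\mathrm ity}dt$ for a smooth $v$ supported in $[-1,1]$. Six integrations by parts give
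$$|\kappa^{(j)}(y)|\le C(1+j)^6(1+|y|)^{-6}.$$
The $t(3)$ density $g$ satisfies $C^{-1}(1+|x|)^{-4}\le g(y-x)/g(y)\le C(1+|x|)^4$. Hence $f=\kappa*g$ satisfies $f\ge cg$ and $|f^{(j)}|\le C(1+j)^6g$. This proves (1) with $\gamma=0$. The density is symmetric with finite variance. Shrinking its scale ensures $|\varphi|\ge1/3$ on $[-1,1]$ and changes only $\lambda$. ∎

The next lemma is an inequality of the classical Remez type. We include a proof.

**Lemma 2** *Let $Z\in[-1,1]$ have a density bounded by $L$. Let $0<h\le1$, $\zeta=(e^{\mathrm ihZ}-1)/(\mathrm ih)$ and $\Lambda=25L$. Every complex polynomial $q(w)=\sum_{m=0}^Kq_mw^m$ satisfies*
$$\sum_m|q_m|\le\Lambda^K\big(E|q(\zeta)|^2\big)^{1/2}.$$

*Proof.* Note that $L\ge1/2$ and $|\zeta|\le1$. As a function of $Z$,
$$|\zeta(x)-\zeta(x')|=(2/h)\,|\sin(h(x-x')/2)|\ge\tfrac23|x-x'|.$$
Hence $\Pr(|\zeta-w|\le x)\le3Lx$ for all $w\in\mathbb C$ and $x>0$, and so $E\log|\zeta-w|\ge-\log(3eL)$.

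For $|w|\le2$ this implies
$$E\log\frac{|\zeta-w|}{1+|w|}\ge-\log\Lambda .$$
The same inequality holds for $|w|>2$, because the ratio is then at least $1/3$. Write a nonzero $q$ as $A\prod_l(w-w_l)$. Then
$$\sum_m|q_m|\le|A|\prod_l(1+|w_l|)\le\Lambda^K\exp\{E\log|q(\zeta)|\},$$
and Jensen's inequality finishes the proof. ∎

We now define the population discrepancies. For a bounded complex random variable $R$ and a power series $g(x)=\sum_\alpha g_\alpha x^\alpha$, put
$$[\![R]\!]=\sup_\alpha2^{-|\alpha|}|E(X^\alpha R)|,\qquad\|g\|_*=\sum_\alpha2^{|\alpha|}|g_\alpha|.$$
When $\|X\|\le1$, we have
$$|E\{g(X)R\}|\le\|g\|_*[\![R]\!],\qquad\|g_1g_2\|_*\le\|g_1\|_*\|g_2\|_*. \tag{7}$$
With $\varepsilon_b=Y-X^{\mathrm T}b$, set
$$D_1(b)=\max_j\min_{4^{-K}\le|z|\le1}[\![e^{\mathrm it_j\varepsilon_b}-z]\!],$$
$$D_2(b)=\max_j\sum_k\min_{|z|\le1}[\![1\{W=k\}(e^{\mathrm it_j\varepsilon_b}-z)]\!],$$
and $D=\min(D_1,D_2)$. These functions are $(T/2)$-Lipschitz in $b$. Choosing $z$ to be the relevant characteristic function shows that $D_1(\beta)=0$ on $\mathcal M_1(T)$ and $D_2(\beta)=0$ on $\mathcal M_2$.

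Put $H=e^{2\sqrt p}$ and $c_0=(8\Lambda^2H^2)^{-1}$. The following lemma is the main step of the upper bound.

**Lemma 3** *Consider any law of $(X,Y,W)$ satisfying $\|X\|\le1$ and (A2). For $b,b'$ in the unit ball and $h=T\|b-b'\|/(2K)$,*
$$D_1(b)+D_2(b')\ge(c_0h)^K.$$

*Proof.* Assume $b\ne b'$, so that $0<h\le1$. Let $u=(b-b')/\|b-b'\|$ and $Z=u^{\mathrm T}X$, and define $\zeta$ as in Lemma 2. Then
$$e^{\mathrm it_j\varepsilon_{b'}}=e^{\mathrm ijhZ}e^{\mathrm it_j\varepsilon_b}. \tag{8}$$

The $K$ linear equations $E[1\{W=k\}q(\zeta)]=0$ have a nonzero polynomial solution $q$ of degree at most $K$. By Lemma 2 we may normalize it so that $E|q(\zeta)|^2=1$, and then $\sum_m|q_m|\le\Lambda^K$. Let $g(X)=\overline{q(\zeta)}$. This is a function of $X$ alone that has mean zero within every worker.

Since $\|u^{\mathrm T}x\|_*\le2\sqrt p$ and $h\le1$, the functions $\bar\zeta$ and $e^{\mathrm ihZ}$ both have $\|\cdot\|_*$-norm at most $H$. Therefore
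$$\|g\,e^{\mathrm ijhZ}\|_*\le(\Lambda H^2)^K,\qquad0\le j\le K.$$

Let $z_j$ and $z_{jk}$ attain the minima in $D_1(b)$ and $D_2(b')$, respectively. By (8) and the zero within-worker means,
$$z_jE[g\,e^{\mathrm ijhZ}]=\sum_kE\big[g\,1\{W=k\}(e^{\mathrm it_j\varepsilon_{b'}}-z_{jk})\big]-E\big[g\,e^{\mathrm ijhZ}(e^{\mathrm it_j\varepsilon_b}-z_j)\big].$$
Using (7) and $|z_j|\ge4^{-K}$, we obtain
$$|E[g\,e^{\mathrm ijhZ}]|\le(4\Lambda H^2)^K\{D_1(b)+D_2(b')\}.$$

Expanding the powers of $\zeta$ gives $q(\zeta)=\sum_{j=0}^Kv_je^{\mathrm ijhZ}$ with $\sum_j|v_j|\le(2\Lambda/h)^K$. Hence
$$1=E[g\,q(\zeta)]\le(8\Lambda^2H^2/h)^K\{D_1(b)+D_2(b')\}.\qquad∎$$

**Lemma 4** *Let $P\in\mathcal M_1(T)\cup\mathcal M_2$ have slope $\beta$. For $\|b\|\le1$ and $h=T\|b-\beta\|/(2K)$,*
$$D(b)\ge(c_0h)^K. \tag{9}$$
*There is also a constant $c_P>0$, depending on $P$, $K$ and $T$, such that $D(b)\ge c_P\|b-\beta\|$ on the unit ball.*

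*Proof.* We first establish a linear bound. Suppose that an event $\mathcal E$ of probability $\rho>0$ and a number $z_0$ satisfy $[\![1_{\mathcal E}(e^{\mathrm it_1\varepsilon_\beta}-z_0)]\!]=0$. For $b\neq\beta$, let
$$Z=(\beta-b)^{\mathrm T}X/\|\beta-b\|,\qquad g=Z-E(Z\mid\mathcal E).$$
Then $\|g\|_*\le3\sqrt p$. By (7), for every $z$,
$$E[1_{\mathcal E}\,g\,(e^{\mathrm it_1\varepsilon_b}-z)]=z_0\,\rho\,E[g\,e^{\mathrm ihZ}\mid\mathcal E].$$
The imaginary part of the last conditional expectation is
$$\operatorname{Cov}(Z,\sin hZ\mid\mathcal E)\ge\frac h2\operatorname{Var}(Z\mid\mathcal E)\ge\frac{h\rho^2}{24L^2}.$$
The first inequality holds because $\sin hx$ has derivative at least $h/2$ on $[-1,1]$. The second holds because a density bounded by $L/\rho$ has variance at least $\rho^2/(12L^2)$. Thus, for all $z$,
$$[\![1_{\mathcal E}(e^{\mathrm it_1\varepsilon_b}-z)]\!]\ge\frac{|z_0|\rho^3h}{72\sqrt p\,L^2}. \tag{10}$$

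In the pooled model, take $\mathcal E$ to be the whole space. In the site model, take $\mathcal E=\{W=k\}$ for a worker of probability at least $1/K$. In either case $|z_0|\ge1/4$ by (A3). Since $K^3\le4^K$ and $h\le1$, the discrepancy of the true model is at least
$$\frac{h}{288\sqrt p\,L^2K^3}\ge(c_0h)^K. \tag{11}$$
The other discrepancy is at least $(c_0h)^K$ by Lemma 3, because that of the true model vanishes at $\beta$. This proves (9). Every valid slope is a zero of $D$, so the slope is unique.

For the last assertion, fix $m\in\{1,2\}$. If $D_m(\beta)>0$, then by (9) the continuous function $D_m$ has no zero on the unit ball, and so is bounded away from zero there.

If $D_m(\beta)=0$, we claim that (10) applies with $\rho z_0\ne0$. For $m=1$ this follows from the constraint $|z|\ge4^{-K}$. For $m=2$ and $P\in\mathcal M_2$ it was shown above. For $m=2$ and $P\in\mathcal M_1(T)$, the minimizers satisfy $\sum_k\Pr(W=k)z_{1k}=\varphi(t_1)\ne0$, so some term is nonzero. In every case $D_m(b)$ is at least a positive multiple of $\|b-\beta\|$. ∎

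### A.2 Proof of Theorem 1

In each case we construct $Q$ first. We then specify the law of $(X,Y)$ under $P$ and give $P$ the storage rule of $Q$. This is allowed because the pooled model does not restrict storage.

Write $\mathsf h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, which is at most $\chi^2(Q\|P)$. Since $G$ and the storage rule are shared, each divergence equals the $G$-average of the corresponding divergence between the laws of $Y$ given $X$.

It suffices to show that $\mathsf h^2(P,Q)\le1/(4N)$. Indeed, this gives $\mathrm{TV}(P^N,Q^N)\le\sqrt N\,\mathsf h(P,Q)\le1/2$. Le Cam's two-point argument (Tsybakov 2009, Chap. 2) then yields
$$E_P\|\tilde\beta-\delta e_1\|+E_Q\|\tilde\beta\|\ge\delta\int\min(dP^N,dQ^N)\ge\delta/2,$$
which implies (2).

**Construction for (a) and (b).** Fix $\delta>0$ and $0<\theta\le1/30$, and put $r=\theta^2/\lambda$. Let $U=U(X)$ be $\delta Z$ clipped to $[-r,r]$. For $1\le j<K$, define
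$$\mu_j=E(U/r)^j,\qquad\psi_j=\frac{(-r)^jf^{(j)}}{j!},\qquad c_j(k)=\sqrt2\cos\frac{\pi j(k-1/2)}K .$$
By (1), $|\psi_j|\le\theta^{2j}f$. Also $\int\psi_j=0$, since $f^{(j-1)}$ and $f^{(j)}$ are integrable. The discrete cosine vectors satisfy
$$\sum_kc_j(k)=0,\qquad\frac1K\sum_kc_j(k)c_l(k)=1\{j=l\}. \tag{12}$$

Set
$$w_k(x)=\frac1K\Big[1+\sum_{j=1}^{K-1}\theta^j\{(U(x)/r)^j-\mu_j\}c_j(k)\Big],$$
$$f_k=f+\sum_{j=1}^{K-1}\{\mu_j+\theta^{-j}c_j(k)\}\psi_j .$$
Summing geometric series gives
$$|Kw_k-1|\le\frac{2\sqrt2\,\theta}{1-\theta}\le3\theta,\qquad|f_k/f-1|\le\frac{\theta^2}{1-\theta^2}+\frac{\sqrt2\,\theta}{1-\theta}\le2\theta .$$
Hence $(w_k(x))_k$ is a probability vector and each $f_k$ is a density.

Under $Q$, draw $X\sim G$, then $W=k$ with probability $w_k(X)$, and then $Y\sim f_W$. This is a site model with slope zero. By (12), the density of $Y$ given $X=x$ is
$$\bar f(y\mid x)=\sum_kw_k(x)f_k(y)=\sum_{j=0}^{K-1}\frac{(-U(x))^j}{j!}f^{(j)}(y). \tag{13}$$
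The storage rule is $s_k=w_kf_k/\bar f$. Because $\bar f$ is a mixture of the $f_k$,
$$1-8\theta\le\frac{(1-3\theta)(1-2\theta)}{1+2\theta}\le Ks_k\le\frac{(1+3\theta)(1+2\theta)}{1-2\theta}\le1+8\theta .$$
This proves (3).

Under $P$, let $Y=\delta Z+\varepsilon$, with $\varepsilon\sim f$ independent of $X$. When $\delta|Z|\le r$, the right side of (13) is the Taylor polynomial of $f(y-\delta Z)$. By (1), $\log f$ is $\lambda$-Lipschitz, so Taylor's theorem gives
$$\Big|\frac{\bar f(y\mid X)}{f(y-\delta Z)}-1\Big|\le e^{\theta^2}(\lambda\delta|Z|)^K(K!)^{\gamma-1}. \tag{14}$$

**Case (a).** For any $0<\delta\le1/(900\lambda)$, take $\theta=\sqrt{\lambda\delta}$. Then $r=\delta$ and there is no clipping. From (14) and $K!\ge(K/e)^K$,
$$\chi^2(Q\|P)\le2\big(e\lambda\delta/K^{1-\gamma}\big)^{2K}. \tag{15}$$
For the stated $\delta$, this is at most $2(e/900)^{2K}/N\le1/(4N)$.

**Case (b).** Take $\theta=1/30$, so that $r=1/(900\lambda)$. A squared Hellinger distance is at most $2$. Thus (14) and Markov's inequality give
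$$\mathsf h^2(P,Q)\le2(\lambda\delta\nu)^{2K}+2\Pr(\delta|Z|>r)\le4(900\lambda\delta\nu)^{2K}\le\frac1{4N}.$$

**Case (c).** Let $\xi$ be standard normal with density $f_0$. Let $\mathrm{He}_j$ be the Hermite polynomials, so that
$$e^{vy-v^2/2}=\sum_{j\ge0}\frac{v^j\mathrm{He}_j(y)}{j!},\qquad E[\mathrm{He}_j(\xi)\mathrm{He}_l(\xi)]=j!\,1\{j=l\}.$$
The $K$-point Gauss quadrature for $f_0$ has positive weights $\omega_k$ and nodes $y_k$, and is exact up to degree $2K-1$. The nodes are the eigenvalues of the tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{K-1}$. Hence $|y_k|\le2\sqrt K$.

For $|v|\le e^{-4}\sqrt K$, define
$$\omega_k(v)=\omega_k\sum_{j<K}\frac{v^j\mathrm{He}_j(y_k)}{j!}.$$
These numbers are positive. To see this, note that the generating function at $y=y_k$ is bounded by $e^{5K/2}$ on the complex circle of radius $\sqrt K$. By Cauchy's estimate, its terms with $j\ge K$ have total absolute value at most
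$$e^{5K/2}\sum_{j\ge K}e^{-4j}\le1.02\,e^{-3K/2}.$$
The full sum is $e^{vy_k-v^2/2}\ge e^{-K/20}$, which is larger.

Exactness of the quadrature gives, for $l<K$,
$$\sum_k\omega_k(v)\mathrm{He}_l(y_k)=v^l=E\,\mathrm{He}_l(v+\xi).$$
So the weights $\omega_k(v)$ define a probability law on the nodes with the same first $K-1$ moments as $v+\xi$.

Let $\sigma=\frac1{25}\min\{K^{-1/2},N^{-1/(2K)}\}$ and $v=e^{-4}\sqrt K\,Z$, so that $\sigma v=\delta Z$. Under $Q$, draw $W=k$ with probability $\omega_k(v)$ and set $Y=\sigma y_W+\xi$. Under $P$, set $Y=\delta Z+\sigma\xi'+\xi$. Here $\xi$ and $\xi'$ are standard normal variables drawn independently of each other and of the earlier draws.

Given $X$, both laws have the form $Y-\delta Z=A+\xi$. Under $Q$ we have $A=\sigma(y_W-v)$, so $|A|\le3\sigma\sqrt K$. Under $P$ we have $A=\sigma\xi'$. The moments of $A$ agree below order $K$.

The density of $A+\xi$ divided by $f_0$ is $\sum_jE(A^j)\mathrm{He}_j/j!$, with convergence in $L^2(f_0)$ because $Ee^{A^2/2}<\infty$. Under $P$ this ratio is at least $1/1.01$. Using $(E\xi^j)^2\le j!$ and $j!\ge(j/e)^j$, the conditional $\chi^2$ divergence is at most
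$$1.01\sum_{j\ge K}\frac{(E_QA^j-E_PA^j)^2}{j!}\le2.02\sum_{j\ge K}\Big\{\frac{(9\sigma^2K)^j}{j!}+\sigma^{2j}\Big\}\le6(5\sigma)^{2K}\le\frac1{4N}.\qquad∎$$

### A.3 Proof of Theorem 2

Let $\rho_k=\Pr(W=k)$ and $m_{kj}(\alpha)=E[1\{W=k\}X^\alpha e^{\mathrm it_jY}]$, and define
$$\Delta_k=\max_j\sup_\alpha2^{-|\alpha|}|\hat m_{kj}(\alpha)-m_{kj}(\alpha)|.$$
For $|\alpha|\le d$, the difference of moments has mean square at most $\rho_k/N$. For $|\alpha|>d$, its absolute value is at most $\rho_k$. Since $\sum_\alpha2^{-|\alpha|}=2^p$,
$$E\sum_k\Delta_k\le\sum_k\Big\{(K+1)2^p\sqrt{\rho_k/N}+\rho_k2^{-d}\Big\}\le\frac{2^{p+2}K^{3/2}}{\sqrt N}.$$

Replacing $\hat m$ by $m$ in the definition of $\hat R_{kj}$ gives exactly $E[1\{W=k\}X^\alpha(e^{\mathrm it_j\varepsilon_b}-z)]$. For $\|b\|\le1$ and $|z|\le1$, this replacement changes $2^{-|\alpha|}\hat R_{kj}$ by at most
$$(e^{2t_j\|b\|_1}+1)\Delta_k\le2e^{\sqrt p\,T}\Delta_k .$$
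Consequently $\eta=\max_{m=1,2}\sup_{\|b\|\le1}|\hat D_m(b)-D_m(b)|$ satisfies
$$E\eta\le\frac{2^{p+3}K^{3/2}e^{\sqrt p\,T}}{\sqrt N}\le\frac{C_p^K}{\sqrt N}, \tag{16}$$
where $C_p$ depends only on $p$ and we used $T\le K$.

Since $D(\beta)=0$, definition (5) gives $D(\hat\beta)\le2\eta$. By (9),
$$\|\hat\beta-\beta\|\le\frac{2K}{c_0T}(2\eta)^{1/K}.$$
Jensen's inequality and (16) prove (6). The last assertion of Lemma 4 gives $\|\hat\beta-\beta\|\le2\eta/c_P$, which proves the pointwise rate. ∎

If the model is known, one can minimize its discrepancy alone. The linear bound in (11), together with (16), then gives the uniform rate $N^{-1/2}$ for fixed $K$ stated in Sect. 4.

### A.4 Proof of Corollary 1

For the upper bounds, note that $\|\hat\beta-\beta\|\le2$, and apply Theorem 2 as follows.

- In (i), take $T=1$.
- In (ii), take $T=\sqrt K$. A normal law satisfying (A3) has $|\varphi(t)|=|\varphi(1)|^{t^2}\ge4^{-t^2}$, so the pooled laws lie in $\mathcal M_1(\sqrt K)$.
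- In (iii), take $T=K$. Here $|\varphi(t)|\ge e^{-\sqrt3|t|}\ge4^{-K}$ for $|t|\le K/2$.

For the lower bounds, take any covariate law satisfying (A1) and (A2). Use Theorem 1(a) with the densities of Lemma 1, taking $\gamma=0$ for (i) and $\gamma=1$ for (iii). By (3), each site characteristic function has modulus at least $1/3-1/15>1/4$ on $[-1,1]$. Thus both laws satisfy (A3). For (ii), use Theorem 1(c), whose normal errors also satisfy (A3).

The consistency criterion follows by taking logarithms in (i). For the stated choice of $K$,
$$\frac{\log N}{2K}-\log K=\Big(\frac1a-1\Big)\log\log N+\log\log\log N+O(1),$$
which tends to $+\infty$ exactly when $a\le1$. ∎

### A.5 Proof of Theorem 3

(a) Whichever branch is used, $D(\check\beta)\le a_N/\sqrt N+2\eta$. The risk bound follows from (9), (16) and Jensen's inequality. On $\mathcal M_1$, the Lipschitz property of $D_1$ gives
$$\hat D_1(\tilde\beta)\le\tfrac12\|\tilde\beta-\beta\|+\eta .$$
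The right side is $O_P(N^{-1/2})$ uniformly on the given subset. Since $a_N\to\infty$, the first branch is used with probability tending to one uniformly.

(b) Fix $A>0$ and let $\delta=(A+1)N^{-1/(2K)}$. For large $N$, the construction for Theorem 1(a), with the Cauchy density and a covariate law satisfying (A1) and (A2), gives $P\in\mathcal M_1$ and $Q\in\mathcal M_2$. By (15), $\chi^2(Q\|P)\le C_{A,K}/N$.

Let $\mathcal E_N=\{\|\bar\beta-\delta e_1\|>N^{-1/(2K)}\}$. By assumption $P^N(\mathcal E_N)\to0$. The Cauchy–Schwarz inequality gives
$$Q^N(\mathcal E_N)^2\le\{1+\chi^2(Q\|P)\}^NP^N(\mathcal E_N)\le e^{C_{A,K}}P^N(\mathcal E_N)\to0 .$$
Outside $\mathcal E_N$ we have $\|\bar\beta\|\ge AN^{-1/(2K)}$, while the slope under $Q$ is zero. Hence
$$\liminf_{N\to\infty}N^{1/(2K)}\sup_{Q\in\mathcal M_2}E_Q\|\bar\beta-\beta\|\ge A .$$
Since $A$ was arbitrary, the result follows. ∎

## References

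Brown DJ, Wegkamp MH (2002) Weighted minimum mean-square distance from independence estimation. Econometrica 70:2035–2051

Duan R, Ning Y, Chen Y (2022) Heterogeneity-aware and communication-efficient distributed statistical inference. Biometrika 109:67–83

Hausman JA (1978) Specification tests in econometrics. Econometrica 46:1251–1271

Heinrich P, Kahn J (2018) Strong identifiability and optimal minimax rates for finite mixture estimation. Ann Stat 46:2844–2870

Janzing D, Sgouritsa E, Stegle O, Peters J, Schölkopf B (2011) Detecting low-complexity unobserved causes. Proc 27th Conf Uncertainty in Artificial Intelligence. arXiv:1202.3737

Jiang R, Hu X, Yu K, Qian W (2018) Composite quantile regression for massive datasets. Statistics 52:980–1004

Jin J, Hao C, Chen Y (2025) Composite quantile regression for a distributed system with non-randomly distributed data. Stat Pap 66:1

Manski CF (1983) Closest empirical distribution estimation. Econometrica 51:305–319

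Pan R, Ren T, Guo B, Li F, Li G, Wang H (2022) A note on distributed quantile regression by pilot sampling and one-step updating. J Bus Econ Stat 40:1691–1700

Pearl J (2014) Comment: understanding Simpson's paradox. Am Stat 68:8–13

Sgouritsa E, Janzing D, Peters J, Schölkopf B (2013) Identifying finite mixtures of nonparametric product distributions and causal inference of confounders. Proc 29th Conf Uncertainty in Artificial Intelligence. arXiv:1309.6860

Simpson EH (1951) The interpretation of interaction in contingency tables. J R Stat Soc Ser B 13:238–241

Tsybakov AB (2009) Introduction to nonparametric estimation. Springer, New York

Wu X, Shi JQ (2026) Heterogeneity-calibrated Byzantine-robust distributed composite quantile regression. arXiv:2609.19701

Wu Y, Yang P (2020) Optimal estimation of Gaussian mixtures via denoised method of moments. Ann Stat 48:1981–2007

Zhao T, Cheng G, Liu H (2016) A partially linear framework for massive heterogeneous data. Ann Stat 44:1400–1437

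Zou H, Yuan M (2008) Composite quantile regression and the oracle model selection theory. Ann Stat 36:1108–1126
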